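# Top-$k$ Online Convex Optimization with a Polynomial Number of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which the learner plays a list of $M$ points, pays the smallest of their losses, and competes with the best fixed list of $k\le M$ points. Bubeck, Rabani and Sellke (2021) asked whether sublinear regret is possible here with no dependence on the dimension. We show that it is, even in polynomial time and with values and gradients observed only at the points played. Through a reduction to online submodular maximization, $O(k\log\log T)$ points give regret $O(T\sqrt{\log k/\log T})$ over $T$ rounds. We then determine the dimension-free minimax regret of learners that make polynomially many gradient calls. For all $2\le k\le M\le T$, it is $\Theta\big(T\log k/\sqrt{\log M\,\log T}\big)$.

## 1 Introduction

Think of a translation service that maintains a handful of models and shows each user one suggestion from every model. The user keeps the best suggestion, so the service is judged by its best model on that request. Since users differ, the models should specialize. The service must therefore decide how to divide the requests among its models while it is still training them. Even when each model has a convex loss, the joint problem is not convex.

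Formally, let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. An oblivious adversary fixes convex losses $f_1,\dots,f_T:\mathbb B\to[-1,1]$ with measurable subgradient maps $g_t$ satisfying $\|g_t(x)\|\le1$. In round $t$, the learner plays a nonempty list $S_t\subset\mathbb B$ of at most $M$ points and observes $(f_t(x),g_t(x))$ for each $x\in S_t$. It may then make $Q$ *extra oracle calls*, each returning the same pair at a point of its choice. The case $Q=0$ is ordinary first-order feedback. The regret against $k$ points is

$$
R_T=\mathbb E\sum_{t=1}^T\min_{x\in S_t}f_t(x)-\min_{u_1,\dots,u_k\in\mathbb B}\sum_{t=1}^T\min_{j\in[k]}f_t(u_j),
$$

and the dimension-free minimax regret is

$$
R^*(T,k,M,Q)=\sup_d\ \inf_{\text{learner}}\ \sup_{\text{losses}}R_T .
$$

Throughout, $k\ge2$, logarithms are natural, $(x)_+=\max\{x,0\}$, and $\Pi$ is the projection onto $\mathbb B$. Constants in asymptotic notation are absolute.

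Against a single point, gradient descent has regret $O(\sqrt T)$ in every dimension with one gradient per round. Bubeck et al. (2021) introduced the problem above for $M=k$, with $f_t$ fully revealed. They obtained regret $O(\sqrt{kdT\log T})$ by discretizing the ball, which takes exponential time and is vacuous when $d\ge T$. For linear losses they proved, non-constructively, that $O(\sqrt{kT})$ is achievable. They left open whether general convex losses admit sublinear regret independent of $d$.

We answer this question with an efficient first-order method, and we find the best regret attainable with polynomially many oracle calls.

### 1.1 Approach: reduction to subset selection

Our starting point is an idea of Azizi et al. (2022) from bandit meta-learning. The best reward in a set of arms is a submodular function of the set. A stack of learners, each rewarded for its improvement over the earlier ones, therefore simulates the greedy algorithm (Streeter and Golovin, 2008). Making the stack longer than the comparator by a logarithmic factor removes the approximation factor.

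Two things are needed to use this idea over a continuous domain. The first is a finite set of arms whose size does not depend on $d$. We grow one from short runs of gradient descent. The second is a way to learn about far more arms than we can evaluate. For this we play means of random tilts of the distribution over arms. The resulting learner earns only a small fraction of the best improvement, but the greedy stack compensates by using more layers.

### 1.2 Contributions

Our main result is the following.

**Theorem 1.1.** *For all $2\le k\le M\le T$,*

$$
R^*(T,k,M,T)=\Theta\!\left(\frac{T\log k}{\sqrt{\log M\,\log T}}\right).
$$

*Allowing $Q=T^C$ calls per round, for a fixed $C\ge1$, changes this by at most a factor $O(\sqrt C)$.*

For short lists we also give polynomial-time algorithms that make no extra calls.

| List size | Extra calls | Regret | Running time | Result |
|---|---|---|---|---|
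| $k$ | $0$ | $O(T\sqrt{k\log k/\log T})$ | polynomial | Corollary 3.2 |
| $k\log\log T+4$ | $0$ | $O(T\sqrt{\log k/\log T})$ | $\tilde O(kd)$ per round | Theorem 3.1 |
| $M\in[k,T]$ | $T$ | $O(T\log k/\sqrt{\log M\log T})$ | superpolynomial in general | Theorem 4.2 |
| $M\in[k,T]$ | $T^{O(1)}$ | $\Omega(T\log k/\sqrt{\log M\log T})$ | unrestricted | Theorem 4.3 |

The first row answers the question of Bubeck et al. with less feedback than they allow. The second shows what the submodular reduction contributes: the horizon sufficient for a fixed average regret drops from exponential in $k$ to polynomial in $k$.

The lower bound holds already in dimension $O(\log^2T)$. Hence no learner with polynomially many calls has regret $\mathrm{poly}(d)\,T^{1-\delta}$ for any $\delta>0$, even if it plays $T$ points against two.

## 2 Reduction to subset selection and submodular maximization

The arms will be runs of gradient descent that take few steps. The following perceptron-type bound explains why few steps suffice. Proofs for this section are in Appendix A.

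**Lemma 2.1.** *Let $\varepsilon>0$ and $u\in\mathbb B$. Let $\psi_1,\psi_2,\dots$ be convex functions with subgradients $\nabla\psi_b$ of norm at most one. Start at $x_1=0$. Set $x_{b+1}=\Pi(x_b-\varepsilon\nabla\psi_b(x_b))$ if $\psi_b(x_b)>\psi_b(u)+\varepsilon$, and $x_{b+1}=x_b$ otherwise. Then at most $\varepsilon^{-2}$ steps are taken, and*

$$
\sum_b\big(\psi_b(x_b)-\psi_b(u)-\varepsilon\big)_+\le\frac1{2\varepsilon}.
$$

The learner does not know $u$, so it tries every pattern of steps.

**The pool of depth $m$.** Fix an integer $1\le m\le T/k$. Divide $[T]$ into $km$ consecutive segments whose lengths differ by at most one. An *arm* is a set $a\subseteq[km]$ with $|a|\le m$. The number of arms is $N\le(ek)^m$.

At the start of segment $b$, each arm $a\subseteq[b-1]$ receives a *probe round* $\tau_b(a)$, distributed uniformly on that segment. The maps $\tau_b$ are independent across segments. Within a segment, any joint distribution is allowed. Define points by $z_\emptyset=0$ and

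$$
z_{a\cup\{b\}}=\Pi\big(z_a-m^{-1/2}g_{\tau_b(a)}(z_a)\big)\qquad\text{for }a\subseteq[b-1],\ |a|<m .
$$

In a round $t$ of segment $b$, arm $a$ has position $x_t(a)=z_{a\cap[b-1]}$ and loss $\ell_t(a)=f_t(x_t(a))$.

**Lemma 2.2.** *For all $u_1,\dots,u_k\in\mathbb B$,*

$$
\mathbb E\min_{a_1,\dots,a_k}\sum_{t=1}^T\min_{j}\ell_t(a_j)\le\sum_{t=1}^T\min_jf_t(u_j)+\frac{2T}{\sqrt m}.
$$

It remains to compete with the best $k$ of $N$ arms, and the dimension no longer appears.

### 2.1 Submodular maximization with weak learners

Our lists are built in layers. Let $c_{t,0}$ be the loss of an initial list, and let $c_{t,i}$ be the loss after layers $1,\dots,i$ have each added a point. A point with loss $y$ improves a list with loss $c$ by $(c-y)_+$. The next lemma is the greedy recursion of Streeter and Golovin (2008), in the form with additional layers used by Azizi et al. (2022). We allow each layer to earn only a fraction $\gamma$ of the available improvement.

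**Lemma 2.3.** *Let $y_{t,j}$ be real numbers, and put $D_i=\mathbb E\sum_t(c_{t,i}-\min_{j\in[k]}y_{t,j})$. Suppose that $\gamma\in(0,1]$ and $\delta,\rho\ge0$ satisfy, for all $i\in[L]$ and $j\in[k]$,*

$$
\mathbb E\sum_t(c_{t,i-1}-\delta-y_{t,j})_+\le\frac1\gamma\,\mathbb E\sum_t(c_{t,i-1}-c_{t,i})+\rho. \tag{1}
$$

*Then $D_L\le e^{-\gamma L/k}(D_0)_++\delta T+k\rho$.*

## 3 An efficient solution based on submodular maximization

Our first algorithm, G-POOL, runs the greedy stack on the pool. One place in the list is reserved for probes and another for exploration, so no extra calls are needed. Set

$$
m=\left\lfloor\frac{\log T}{4\log(ek)}\right\rfloor,\qquad L=\lceil k\log m\rceil,\qquad\eta=\sqrt{\frac{\log N}{NT}}. \tag{2}
$$

If $m=0$, the learner always plays the origin.

> **Algorithm 1: G-POOL**
>
> Use the pool of depth $m$, with each $\tau_b$ a uniformly random injection. Each layer $i\in[L]$ starts with weights $w_i(a)=1$. In round $t$:
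>
> 1. Independently draw an arm $a_{t,i}$ with probability proportional to $w_i$ for each layer $i$, and a uniformly random arm $a_t'$.
> 2. Play $0$, $x_t(a_{t,1}),\dots,x_t(a_{t,L})$ and $x_t(a'_t)$. If $t=\tau_b(a)$, also play $z_a$ and store its gradient.
> 3. Set $c_{t,0}=f_t(0)$ and $c_{t,i}=\min\{c_{t,i-1},\ell_t(a_{t,i})\}$.
> 4. For each $i$, multiply $w_i(a'_t)$ by $\exp\big(\eta N(c_{t,i-1}-\ell_t(a_t'))_+\big)$.

**Theorem 3.1.** *For $T\ge16$, G-POOL plays at most $k\log\log T+4$ points, makes no extra calls, and has regret $O(T\sqrt{\log k/\log T})$ in every dimension. It uses $\tilde O(kd)$ amortized arithmetic operations per round, where $\tilde O$ hides factors polylogarithmic in $T$.*

The proof is in Appendix B. By Theorem 4.3 below, this regret is optimal for the list size up to a factor $O(\sqrt{1+\log\log\log T/\log k})$.

### 3.1 Lists of $k$ points

If the list cannot exceed $k$ points, we treat each $k$-tuple of arms as one action.

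**Corollary 3.2.** *Let $M=k$.*

*(a) With $Q=0$, a polynomial-time learner has regret $O(T\sqrt{k\log k/\log T})$.*

*(b) For each integer $1\le m\le T/k$, a learner with at most $(ek)^m$ extra calls per round has regret at most $2T/\sqrt m+\sqrt{2Tkm\log(ek)}$. In particular, $T^{1/4}$ extra calls per round suffice for regret $O(T\sqrt{\log k/\log T})$.*

**Remark 3.3.** With exponentially many calls, part (b) gives regret $O(T^{3/4}(k\log k)^{1/4})$. The nearly linear rate in Theorem 1.1 is thus caused by the limit on oracle calls. We do not optimize the rate for unlimited calls.

## 4 Optimal regret for every list size

The pool reaches average regret $\varepsilon$ by evaluating $k^{\Theta(1/\varepsilon^2)}$ arms. To do better with a long list, each call must be informative about many arms. Convexity helps, since a call at $z$ gives the tangent

$$
\varphi_z(x)=f(z)+\langle g(z),x-z\rangle\le f(x).
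$$

Let $\mu$ be a finitely supported distribution on $\mathbb B$. A sample from $\mu$ lands in every heavy sublevel set with good probability, but its tangent may say little about the rest of $\mu$. The tangent at the mean of $\mu$ is informative, but the mean may lie far from the sublevel set. We interpolate between the two using stochastic localization (Eldan, 2013).

For $s>0$, independently draw $V$ uniform on $[0,s]$, $\xi\sim\mu$ and $G\sim\mathcal N(0,I_d)$. Put $Y=V\xi+\sqrt V\,G$. Define $\mathrm{Loc}_s(\mu)$ as the law of the posterior mean

$$
\mathbb E[\xi\mid V,Y]=\frac{\sum_x\mu(x)\,e^{\langle Y,x\rangle-V\|x\|^2/2}\,x}{\sum_x\mu(x)\,e^{\langle Y,x\rangle-V\|x\|^2/2}}\in\mathbb B .
$$

The next lemma is the main technical step. It compares the true improvement of one such point with the improvement that $\mu$ appears to offer when losses are underestimated by $q$ tangents.

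**Lemma 4.1.** *Let $h,s>0$, $\kappa=6/\sqrt{hs}$ and $\varepsilon=\kappa\log k$. Let $f$ be a loss as in Section 1, and let $c\le1$. Draw $X,X_1,\dots,X_q$ independently from $\mathrm{Loc}_s(\mu)$, and set $F=\max_{l\in[q]}\varphi_{X_l}$. Then*

$$
\mathbb E\sum_x\mu(x)\big(c-2\varepsilon-F(x)\big)_+\le4e^h\,\mathbb E\big(c-f(X)\big)_++\frac{2\kappa}k+\frac{64\,e^{h+2s}}{\varepsilon\sqrt q}.
$$

The accuracy depends on the product $hs$. The parameter $h$ is paid for in list length, through $\gamma\approx e^{-h}$ in Lemma 2.3. The parameter $s$ is paid for in oracle calls.

For $k^{16}\le M\le T$, set

$$
h=\tfrac1{16}\log M,\quad s=\tfrac1{32}\log T,\quad\varepsilon=\frac{6\log k}{\sqrt{hs}},\quad L=\lfloor\sqrt M\rfloor,\quad q=\lfloor\sqrt T/2\rfloor. \tag{3}
$$

The arms of the next algorithm descend on the known minorants $F$, so moving them takes no oracle calls.

> **Algorithm 2: G-LOC**
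>
> Let Base be the $k$-point learner of Corollary 3.2(b) with $T^{1/4}$ calls. Each layer $i\in[L]$ has an arm for every $a\subseteq[T]$ with $|a|\le\varepsilon^{-2}$. Initially its position is $x_i(a)=0$ and its weight is $w_i(a)=1$. In round $t$:
>
> 1. For each $i$, let $\mu_{t,i}$ be the law of $x_i(a)$ when $a$ has probability proportional to $w_i(a)$. Independently draw $X_{t,i}\sim\mathrm{Loc}_s(\mu_{t,i})$.
> 2. Play the list of Base together with $X_{t,1},\dots,X_{t,L}$. Let $c_{t,0}$ be the loss of Base, and set $c_{t,i}=\min\{c_{t,i-1},f_t(X_{t,i})\}$. Update Base.
> 3. For each $i$, call the oracle at $q$ fresh draws from $\mathrm{Loc}_s(\mu_{t,i})$. Let $F_{t,i}$ be the maximum of their tangents.
> 4. For each $i$ and $a$, set $r_{t,i}(a)=(c_{t,i-1}-2\varepsilon-F_{t,i}(x_i(a)))_+$, and multiply $w_i(a)$ by $1+r_{t,i}(a)/4$.
> 5. For each $i$ and each $a\ni t$, replace $x_i(a)$ by $\Pi(x_i(a)-\varepsilon\nabla F_{t,i}(x_i(a)))$.

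When $M<k^{16}$, G-LOC runs Base alone.

**Theorem 4.2.** *For $2\le k\le M\le T$, G-LOC plays at most $M$ points, makes at most $T$ extra calls per round, and has regret $O(T\log k/\sqrt{\log M\log T})$ in every dimension.*

The matching lower bound hides the comparator at the tips of thin spikes on a small ball.

**Theorem 4.3.** *Let $2\le k\le M$, $Q\ge0$ and $H=T(M+Q)$. There is a dimension $d=O(\log M\log H/\log k)$ in which every learner has worst-case regret*

$$
\Omega\!\left(\frac{T\log k}{\sqrt{\log M\,\log H}}\right).
$$

Theorem 1.1 follows from these two theorems. They also determine the oracle complexity of the stochastic problem, up to a constant in the exponent. There, an algorithm draws i.i.d. losses, accesses them through the oracle, and outputs a single list.

**Corollary 4.4.** *There is a constant $c_1>0$ such that the following holds whenever $2\le k\le M\le k^{c_1/\varepsilon}$. In the worst case over dimensions and distributions, finding $M$ points whose expected loss is within $\varepsilon$ of that of the best $k$ points takes*

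$$
\exp\!\left(\Theta\!\left(\frac{\log^2k}{\varepsilon^2\log M}\right)\right)
$$

*oracle calls.*

The complexity thus falls from $k^{\Theta(1/\varepsilon^2)}$ at $M=k$ to $k^{\Theta(1/\varepsilon)}$ at the other end of this range. Proofs for this section are in Appendix C.

## 5 Related work

**Top-$k$ online convex optimization.** The closest work is Bubeck et al. (2021). Besides the bounds in Section 1, they show that deterministic learners have linear regret, and that regret $cT/d$ is NP-hard to achieve for a small constant $c$. Our polynomial-time bounds are consistent with this, since they reach that level only when $T$ is exponential in $d^2$. Theorem 4.3 needs no complexity assumption and also covers $M>k$. Cohen-Addad et al. (2021) study the special case of online $k$-means.

**Submodular maximization and longer lists.** The layered algorithm and its analysis come from Streeter and Golovin (2008). We follow Azizi et al. (2022) in applying it to the best-of-a-set reward with additional layers. Orton and Falck (2022) and Bhaskara et al. (2023) improve regret by playing more actions than the comparator, and Moran et al. (2023) study online classification with lists. Assos et al. (2026) give computational lower bounds for tracking a small set of points in online convex optimization, where one point is played per round.

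**Clustering and sum-of-minimum optimization.** The batch objective appears in multiple choice learning (Guzmán-Rivera et al., 2012) and in Ding et al. (2024). Guessing which members of a small sample belong to a cluster is a classical device (Bădoiu et al., 2002; Kumar et al., 2004). Hsu and Telgarsky (2016) analyze greedy bi-criteria clustering. Our pool combines such guessing with experts indexed by update times (Ben-David et al., 2009) and random probes within segments (Awerbuch and Kleinberg, 2008).

**High-dimensional geometry.** We use the Gaussian-channel description of stochastic localization (El Alaoui and Montanari, 2022). To our knowledge, Lemma 4.1 is new. A ball with a hidden spike is a standard hard instance for oracle algorithms; see Brieden et al. (2001). The balance between list size and oracle calls in Theorem 4.3 is related to Matoušek's (2002) lower bound for weak $\varepsilon$-nets.

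## 6 Discussion and Future Work

Dimension-free sublinear top-$k$ regret is achievable in polynomial time from ordinary first-order feedback. With polynomially many oracle calls, the optimal regret is $\Theta(T\log k/\sqrt{\log M\log T})$ for every list size between $k$ and $T$.

G-LOC uses extra calls, and its running time is $d\cdot T^{O(k+\log M\log T)}$. We do not know whether its rate can be attained with $Q=0$ or in polynomial time. For $M=k$ and $Q=0$, our bounds differ by a factor $\sqrt k$. Our upper bounds also assume an oblivious adversary.

## A Proofs of Section 2

**Proof of Lemma 2.1.** Let $\Delta_b=\psi_b(x_b)-\psi_b(u)$. When a step is taken, convexity and the non-expansiveness of $\Pi$ give

$$
\|x_{b+1}-u\|^2\le\|x_b-u\|^2-2\varepsilon\Delta_b+\varepsilon^2=\|x_b-u\|^2-\varepsilon^2-2\varepsilon(\Delta_b-\varepsilon)_+ .
$$

When no step is taken, $(\Delta_b-\varepsilon)_+=0$. Summing and using $\|x_1-u\|\le1$ proves both claims. ∎

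**Proof of Lemma 2.2.** Let $\varepsilon=m^{-1/2}$. Partition $[T]$ into $I_1,\dots,I_k$ so that $f_t(u_j)=\min_{j'}f_t(u_{j'})$ for $t\in I_j$. Fix $j$, and write

$$
e_t(x)=\mathbf 1\{t\in I_j\}\,\big(f_t(x)-f_t(u_j)-\varepsilon\big)_+ .
$$

Construct $a_j$ one segment at a time. Given $a=a_j\cap[b-1]$, include $b$ exactly when $e_{\tau_b(a)}(z_a)>0$. This is the procedure of Lemma 2.1, with $\psi_b=f_{\tau_b(a)}$ if $\tau_b(a)\in I_j$ and $\psi_b=0$ otherwise. An $(m+1)$st step is therefore never requested, so $a_j$ is an arm. The same lemma shows that the values $e_{\tau_b(a)}(z_a)$ met along the way sum to at most $1/(2\varepsilon)$.

The prefix $a$ and the point $z_a$ are determined by $\tau_1,\dots,\tau_{b-1}$. Given these maps, $\tau_b(a)$ is uniform on segment $b$, and $x_t(a_j)=z_a$ throughout that segment. Each segment has at most $2T/(km)$ rounds. Hence

$$
\mathbb E\sum_te_t(x_t(a_j))\le\frac{2T}{km}\cdot\frac1{2\varepsilon}=\frac{\varepsilon T}k .
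$$

For $t\in I_j$ we have $\min_{j'}\ell_t(a_{j'})\le f_t(u_j)+\varepsilon+e_t(x_t(a_j))$. Sum over $t\in I_j$ and $j\in[k]$. ∎

**Proof of Lemma 2.3.** For every $c$, we have $\sum_j(c-\delta-y_{t,j})_+\ge c-\delta-\min_jy_{t,j}$. Summing (1) over $j$ gives

$$
D_{i-1}-\delta T\le\frac k\gamma(D_{i-1}-D_i)+k\rho .
$$

With $U=\delta T+k\rho$, this says $D_i-U\le(1-\gamma/k)(D_{i-1}-U)$. Iterating proves the claim. ∎

## B Proofs of Section 3

**Proof of Theorem 3.1.** If $m=0$, then $\log T=O(\log k)$, and the origin has regret at most $T$. Assume $m\ge1$. Both $N$ and $km$ are at most $(ek)^m\le T^{1/4}$. Each segment has at least $\lfloor T^{3/4}\rfloor\ge N$ rounds, so the injections exist. The list has at most $L+3\le k\log\log T+4$ points.

Condition on all the maps $\tau_b$. The losses $\ell_t(a)$ are then fixed. Let $p_{t,i}$ be the normalized weights of layer $i$ in round $t$, and define

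$$
r_{t,i}(a)=(c_{t,i-1}-\ell_t(a))_+,\qquad\hat r_{t,i}(a)=N\,\mathbf 1\{a=a'_t\}\,r_{t,i}(a).
$$

Since $c_{t,i-1}\le f_t(0)$ and $f_t$ is 1-Lipschitz, $r_{t,i}(a)\in[0,1]$. Also $\eta N\le1$. The usual potential argument, with $e^x\le1+x+x^2$ on $[0,1]$, gives for every arm $a$

$$
\sum_t\hat r_{t,i}(a)\le\sum_t\langle p_{t,i},\hat r_{t,i}\rangle+\frac{\log N}\eta+\eta\sum_t\langle p_{t,i},\hat r_{t,i}^{\,2}\rangle .
$$

The arm $a_t'$ is independent of $(p_{t,i},r_{t,i})$. Averaging over it turns $\hat r_{t,i}$ into $r_{t,i}$ and bounds each term of the last sum by $N$. Given the past and the draws of earlier layers, $r_{t,i}$ is fixed and $a_{t,i}\sim p_{t,i}$. Therefore

$$
\mathbb E\langle p_{t,i},r_{t,i}\rangle=\mathbb E\,r_{t,i}(a_{t,i})=\mathbb E(c_{t,i-1}-c_{t,i}).
$$

Take $y_{t,j}=\ell_t(a_j)$ for the best arms $a_1,\dots,a_k$. We have shown (1) with $\gamma=1$, $\delta=0$ and $\rho=2\sqrt{TN\log N}$. Moreover, $D_0\le T$, and the learner pays at most $c_{t,L}$ in round $t$. Apply Lemma 2.3, remove the conditioning, and apply Lemma 2.2:

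$$
R_T\le\frac Tm+2k\sqrt{TN\log N}+\frac{2T}{\sqrt m}\le\frac{3T}{\sqrt m}+T^{7/8}\sqrt{\log T}.
$$

The regret bound follows from $m\ge\log T/(8\log(ek))$.

Each round changes one weight per layer and creates at most one pool point. With a binary tree of partial sums, drawing an arm or changing a weight takes $O(\log N)$ operations. Initialization takes $\tilde O(kN)$ operations, and the probe schedules take $\tilde O(kmN)$ in total. This gives the stated running time. ∎

**Proof of Corollary 3.2.** Condition on the maps $\tau_b$. Give the tuple $(a_1,\dots,a_k)$ the loss $\min_j\ell_t(a_j)\in[-1,1]$.

(a) Use $m=\lfloor\log T/(4k\log(ek))\rfloor$ and injective probes. The claim is trivial if $m=0$. Otherwise $N^k\le T^{1/4}$, and there are at most $kmN\le\sqrt T$ probe rounds. In a probe round, play the probed point, which adds at most 2 to the regret. In the other rounds, run EXP3 on the tuples. Its expected regret with $n$ actions and bounded losses is $O(\sqrt{Tn\log n})$ (Auer et al., 2002). Lemma 2.2 gives $R_T\le2T/\sqrt m+O(T^{5/8}\sqrt{\log T})$.

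(b) Call the oracle at all $N$ arm positions in every round. This supplies every probe and the loss of every tuple. Exponential weights on $N^k$ actions with losses in $[-1,1]$ has expected regret at most $\sqrt{2Tk\log N}$ (Cesa-Bianchi and Lugosi, 2006). Add the error from Lemma 2.2. For the last claim, take $m$ from (2), and play the origin if $m=0$. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

For $\theta=(v,y)$, write

$$
e_x(\theta)=e^{\langle y,x\rangle-v\|x\|^2/2},\qquad Z=\sum_x\mu(x)e_x,\qquad\mu_\theta(x)=\frac{\mu(x)e_x}Z .
$$

The mean of $\mu_\theta$ is $b(\theta)=\nabla_y\log Z$. Let $P$ be the law of $(V,Y)$, so that $b(\theta)\sim\mathrm{Loc}_s(\mu)$ under $P$. Given $V=v$, the vector $Y$ has density $Z(v,\cdot)$ with respect to $\mathcal N(0,vI)$.

On $\mathbb B$, every tangent takes values in $[-3,1]$. Thus $\varphi_z-F\le4$ and $c-F\le4$.

**Step 1: a fresh tangent rarely exceeds $F$.** Define

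$$
\beta(\theta)=\mu_\theta\{x:\varphi_{b(\theta)}(x)>F(x)\},\qquad\bar\beta=\mathbb E_{\theta\sim P}\,\beta(\theta).
$$

The quantity $\bar\beta$ depends on $X_1,\dots,X_q$. We claim that

$$
\mathbb E\bar\beta\le e^{2s}/\sqrt q. \tag{4}
$$

Draw $x\sim\mu$ and $\theta\sim P$ independently of each other and of $F$. Then

$$
\mathbb E\bar\beta=\mathbb E\big[(e_x/Z)\,\mathbf 1\{\varphi_{b(\theta)}(x)>F(x)\}\big].
$$

Given $x$, the $q+1$ values $\varphi_{b(\theta)}(x),\varphi_{X_1}(x),\dots,\varphi_{X_q}(x)$ are i.i.d. The indicator therefore has mean at most $1/(q+1)$.

By Jensen's inequality, $1/Z\le\sum_{x'}\mu(x')/e_{x'}$. Hence

$$
\mathbb E\big[(e_x/Z)^2\mid V=v\big]\le\sum_{x,x'}\mu(x)\mu(x')\,\mathbb E_{y\sim\mathcal N(0,vI)}\frac{e_x^2}{e_{x'}}=\sum_{x,x'}\mu(x)\mu(x')\,e^{v\|x-x'\|^2}\le e^{4s}.
$$

Cauchy–Schwarz now gives (4).

**Step 2: tilting toward a set.** Fix a set $A$ with $\alpha=\mu(A)>0$ and a real number $n>1$. Define

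$$
Z_A=\sum_{x\in A}\mu(x)e_x,\qquad p=Z_A/Z=\mu_\theta(A),\qquad b_A=\nabla_y\log Z_A .
$$

Thus $b_A$ is the mean of $\mu_\theta(\cdot\mid A)$. Put $\Psi=Z_A^{\,n}Z^{1-n}$ and

$$
\Phi(v)=\mathbb E_P[p^n\mid V=v]=\mathbb E_{y\sim\mathcal N(0,vI)}\Psi(v,y).
$$

Then $\Phi(0)=\alpha^n$ and $\Phi(v)\le\mathbb E_P[p\mid V=v]=\alpha$.

Let $\mathcal L=\partial_v+\frac12\Delta_y$. Each $e_x$ satisfies $\mathcal Le_x=0$. Hence $\mathcal L\log Z=-\frac12\|b\|^2$ and $\mathcal L\log Z_A=-\frac12\|b_A\|^2$. It follows that

$$
\frac{\mathcal L\Psi}\Psi=-\frac n2\|b_A\|^2-\frac{1-n}2\|b\|^2+\frac12\|nb_A+(1-n)b\|^2=\frac{n(n-1)}2\|b_A-b\|^2 .
$$

The function $\Psi$ and the derivatives appearing here are bounded by a constant times $e^{\|y\|}$. We may therefore differentiate the Gaussian expectation using the heat equation:

$$
\Phi'(v)=\mathbb E_{y\sim\mathcal N(0,vI)}\mathcal L\Psi=\frac{n(n-1)}2\,\mathbb E_P\big[p^n\|b_A-b\|^2\mid V=v\big]\ge0 .
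$$

Let $\tilde P$ be the probability measure with density $p^n/\Phi(V)$ with respect to $P$. Since $\Phi$ is nondecreasing,

$$
\frac{d\tilde P}{dP}\le\frac{p^n}{\alpha^n}\le\frac1{\alpha^n}. \tag{5}
$$

Moreover,

$$
\mathbb E_{\tilde P}\|b_A-b\|^2=\frac2{n(n-1)s}\int_0^s\frac{\Phi'(v)}{\Phi(v)}\,dv\le\frac{2\log(1/\alpha)}{ns}. \tag{6}
$$

**Step 3: sublevel sets of $F$.** Condition on $X_1,\dots,X_q$. For $\lambda>0$, let $A=\{x:F(x)\le c-2\lambda\}$ and $\alpha=\mu(A)$. We claim that

$$
\alpha\le e^{-\lambda/\kappa}+\frac{16e^h\bar\beta}\lambda+2e^h\,\Pr\big(f(X)\le c-\lambda\big). \tag{7}
$$

We may assume that $\alpha$ exceeds each of the first two terms. Apply Step 2 with $n=1+h\kappa/\lambda$. Since $\log(1/\alpha)<\lambda/\kappa$, we have $\alpha^{-n}\le e^h/\alpha$. By (6) and (5), respectively,

$$
\mathbb E_{\tilde P}\|b_A-b\|\le\frac{\sqrt2\,\lambda}{\kappa\sqrt{hs}}\le\frac\lambda4,\qquad\mathbb E_{\tilde P}\frac{4\beta}p\le\frac{4e^h\bar\beta}\alpha\le\frac\lambda4. \tag{8}
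$$

The tangent $\varphi_b$ is affine and 1-Lipschitz. On $A$, it is at most $c-2\lambda+4\cdot\mathbf 1\{\varphi_b>F\}$. Averaging over $\mu_\theta(\cdot\mid A)$ gives

$$
f(b)=\varphi_b(b)\le\varphi_b(b_A)+\|b_A-b\|\le c-2\lambda+\frac{4\beta}p+\|b_A-b\| .
$$

By (8) and Markov's inequality, $\tilde P(f(b)\le c-\lambda)\ge1/2$. Then (5) gives $P(f(b)\le c-\lambda)\ge\alpha e^{-h}/2$, which proves (7).

**Step 4: integration.** If $\varepsilon\ge2$, the left side of the lemma is zero. Otherwise, (7) gives

$$
\begin{aligned}
\sum_x\mu(x)(c-2\varepsilon-F(x))_+&=2\int_\varepsilon^2\mu(F\le c-2\lambda)\,d\lambda\\
&\le2\kappa e^{-\varepsilon/\kappa}+\frac{64e^h\bar\beta}\varepsilon+4e^h\,\mathbb E(c-f(X))_+ .
\end{aligned}
$$

Use $e^{-\varepsilon/\kappa}=1/k$, take expectations, and apply (4). ∎

### C.2 Proof of Theorem 4.2

If $M<k^{16}$, the claim follows from Corollary 3.2(b). Assume $k^{16}\le M\le T$. The list has $k+L\le M$ points, and the number of extra calls per round is at most $Lq+T^{1/4}\le T$.

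Let $u_1,\dots,u_k$ be an optimal comparator. Fix a layer $i$ and an index $j$. Write $F_t=F_{t,i}$, $r_t=r_{t,i}$ and $c_t=c_{t,i-1}$. Let $x_t(a)$ be the position of arm $a$ in round $t$, and let $p_t$ be the normalized weights. The number $N'$ of arms satisfies $\log N'\le\varepsilon^{-2}\log(T+1)$.

The next two inequalities hold on every sample path. First, apply Lemma 2.1 to $F_1,\dots,F_T$ and $u_j$. The rounds in which a step is taken form an arm $a$, and

$$
\sum_t\big(F_t(x_t(a))-F_t(u_j)-\varepsilon\big)_+\le\frac1{2\varepsilon}.
$$

Second, $r_t\in[0,4]$, and $x/2\le\log(1+x)\le x$ on $[0,1]$. Comparing the final weight of $a$ with the total weight gives

$$
\sum_tr_t(a)\le2\sum_t\langle p_t,r_t\rangle+8\log N' .
$$

Since $F_t(u_j)\le f_t(u_j)$, we have

$$
(c_t-3\varepsilon-f_t(u_j))_+\le r_t(a)+\big(F_t(x_t(a))-F_t(u_j)-\varepsilon\big)_+ .
$$

Combining the three displays,

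$$
\sum_t(c_t-3\varepsilon-f_t(u_j))_+\le2\sum_t\langle p_t,r_t\rangle+8\log N'+\frac1{2\varepsilon}. \tag{9}
$$

Condition on the past and on the round-$t$ points of Base and of layers $1,\dots,i-1$. Then $c_t$ and $\mu_{t,i}$ are fixed. The point $X_{t,i}$ and the $q$ query points are independent draws from $\mathrm{Loc}_s(\mu_{t,i})$. Also $(c_t-f_t(X_{t,i}))_+=c_{t,i-1}-c_{t,i}$. By (3), $e^{h+2s}\le T^{1/8}$ and $\sqrt q\ge T^{1/4}/2$. Lemma 4.1 thus gives

$$
\mathbb E\langle p_t,r_t\rangle\le4e^h\,\mathbb E(c_{t,i-1}-c_{t,i})+\frac{2\kappa}k+\frac{128}{\varepsilon T^{1/8}} .
$$

Substituting into (9) proves (1) with $y_{t,j}=f_t(u_j)$ and

$$
\gamma=\frac{e^{-h}}8,\qquad\delta=3\varepsilon,\qquad\rho=\frac{4\kappa T}k+\frac{256\,T^{7/8}}\varepsilon+\frac{8\log(T+1)}{\varepsilon^2}+\frac1{2\varepsilon}.
$$

We have $\kappa\le\varepsilon/\log2$, $k\le T^{1/16}$ and $\varepsilon\ge1/\log T$. Hence $k\rho=O(\varepsilon T)$. Furthermore, $\gamma L/k\ge M^{3/8}/16$, and Corollary 3.2(b) gives $(D_0)_+=O(\varepsilon T\sqrt{\log M})$. By Lemma 2.3,

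$$
R_T=D_L\le e^{-M^{3/8}/16}\,O\big(\varepsilon T\sqrt{\log M}\big)+O(\varepsilon T)=O(\varepsilon T).
$$

With $\varepsilon$ from (3), this is the claimed bound. ∎

### C.3 Proof of Theorem 4.3

We use three standard facts about a vector $w$ uniform on the unit sphere of $\mathbb R^d$.

1. For a unit vector $v$ and $0\le r\le1/2$, we have $\Pr(\langle w,v\rangle\ge r)\le e^{-dr^2/2}$ (Ball, 1997, Lemma 2.2).
2. Comparing even moments with a Gaussian gives $\mathbb Ee^{\langle w,x\rangle}\le e^{\|x\|^2/(2d)}$. Hence any set $S$ of at most $M$ points of norm at most $r$ satisfies $\mathbb E\max_{x\in S}\langle w,x\rangle\le r\sqrt{2\log M/d}$.
3. There is an absolute constant $c_0\in(0,1]$ such that any $k$ vectors $v_j$ at mutual distance at least one satisfy $\mathbb E\max_j\langle w,v_j\rangle\ge c_0\sqrt{\log k/d}$. This follows from Sudakov's inequality (Vershynin, 2018, Section 7.4) by writing a standard Gaussian vector as its norm times $w$.

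**Construction.** Let $C\ge8$ be an absolute constant, fixed below, and set

$$
r=\frac{c_0}4\sqrt{\frac{\log k}{\log M}},\qquad d=\left\lceil\frac{C\log H}{r^2}\right\rceil .
$$

By Fact 1, a maximal set of unit vectors with pairwise inner products at most $1/2$ has at least $e^{d/8}\ge k$ members. Take $k$ of them and apply a uniformly random rotation to obtain $u_1,\dots,u_k$. Each $u_j$ is uniform on the sphere, and their mutual distances are at least one.

Draw $w_1,\dots,w_T$ uniformly from the sphere, independently of each other and of the rotation. Define

$$
K=\mathrm{conv}\big(r\mathbb B\cup\{u_1,\dots,u_k\}\big),\qquad f_t(x)=\tfrac12\big(\mathrm{dist}(x,K)-\langle w_t,x\rangle\big).
$$

The subgradient is $g_t(x)=(\nu(x)-w_t)/2$. Here $\nu(x)=0$ on $K$, and elsewhere $\nu(x)$ is the unit vector pointing to $x$ from its projection onto $K$. These losses are convex, take values in $[-1,1]$, and satisfy $\|g_t\|\le1$. By Fact 3,

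$$
\mathbb E\min_jf_t(u_j)\le-\frac{c_0}2\sqrt{\frac{\log k}d}. \tag{10}
$$

**The null instance.** Define $f_t^0$ and its subgradients in the same way, with $r\mathbb B$ in place of $K$. If $x'$ is the projection of $x$ onto $r\mathbb B$, then $f_t^0(x)\ge-\frac12\langle w_t,x'\rangle$. The list $S_t^0$ played on the null instance is independent of $w_t$. By Fact 2,

$$
\mathbb E\min_{x\in S_t^0}f_t^0(x)\ge-\frac r2\sqrt{\frac{2\log M}d}\ge-\frac{c_0}4\sqrt{\frac{\log k}d}. \tag{11}
$$

**Coupling.** Call $x$ *revealing* if $\|x\|>r$ and $\langle x/\|x\|,u_j\rangle>r$ for some $j$. At a point that is not revealing, both instances return the same value and subgradient. This is immediate if $\|x\|\le r$. Otherwise, $K$ lies in the halfspace $\{y:\langle x/\|x\|,y\rangle\le r\}$ and contains $rx/\|x\|$, so that point is the projection of $x$ onto both sets.

Run the learner on both instances with the same $w_t$ and the same internal randomness. The null run plays or queries at most $H$ points, all independent of the rotation. By Fact 1, the probability that any of them is revealing is at most

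$$
kHe^{-dr^2/2}\le H^{2-C/2}.
$$

Outside this event, the two runs and their losses coincide. On it, their losses differ by at most 2 per round. Together with (10) and (11), this shows that the regret, averaged over the instance, is at least

$$
T\left(\frac{c_0}4\sqrt{\frac{\log k}d}-2H^{2-C/2}\right).
$$

Since $d\le2Cr^{-2}\log H$ and $M\le H$,

$$
\frac{c_0}4\sqrt{\frac{\log k}d}\ge\frac{c_0^2\log k}{23\sqrt{C\log M\log H}}\ge\frac{c_0^2\log2}{23\sqrt C\,\log H}.
$$

Choose $C$ so that $2H^{2-C/2}$ is at most half of the last expression for every $H\ge2$. The average regret is then $\Omega(T\log k/\sqrt{\log M\log H})$, and some fixed loss sequence has at least this regret. ∎

### C.4 Proof of Corollary 4.4

Write $\Lambda=\log^2k/(\varepsilon^2\log M)$. The assumption on $M$ gives $\Lambda\ge c_1^{-2}\log M$.

For the upper bound, take $T=\lceil e^{C'\Lambda}\rceil\ge M$ with $C'$ a sufficiently large constant. Run G-LOC on $T$ independent losses, and output the list of a uniformly random round. Since $S_t$ is independent of $f_t$, the expected excess loss is at most the regret bound of Theorem 4.2 divided by $T$. This is at most $\varepsilon$. The number of calls is at most $2T^2$.

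For the lower bound, suppose that $n$ calls suffice. Use the construction of Appendix C.3 with $H=n+M$, taking as the distribution the law of $f_1$ given $K$. The null run involves at most $H$ queried or output points, and its output is independent of a fresh loss. The same coupling, with (10) and (11), shows that for some $K$ the expected excess loss is at least $c_2\log k/\sqrt{\log M\log H}$, where $c_2>0$ is absolute.

Hence $\log H\ge c_2^2\Lambda$. Taking $c_1=c_2/2$ gives $H\ge M^4$, and therefore $n=H-M\ge\sqrt H\ge e^{c_2^2\Lambda/2}$. ∎
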